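# When Does Greedy Find the Relevant Features? — A Short Proof and a Correction —

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arpe and Reischuk proposed a spectral characterization of the Boolean functions whose relevant variables are found by the greedy set cover algorithm from uniform random examples. We give a short proof of such a characterization. Success follows from one application of Parseval's identity and a concentration bound. Failure follows by symmetry after some columns of the sample are deleted. The success theorem is obtained in full, with a smaller sample size. The failure theorem is false as printed, as a function of five variables shows. We prove it, with a slightly better bound, under the corrected hypothesis that some nonempty set of relevant variables meets no set of the Fourier support in exactly one element. For all other functions, the algorithm succeeds.

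**Keywords:** greedy algorithms, juntas, Fourier spectrum, merged-staircase property

## 1 Introduction

Suppose that an unknown function $f:\{0,1\}^n\to\{0,1\}$ depends on only $d$ variables, which are to be identified from random examples. Any two examples with different labels differ in one of these variables. A natural heuristic, called GREEDY, therefore keeps selecting the variable that separates the most such pairs not yet separated (see Almuallim and Dietterich [3]). For uniform examples, Akutsu, Miyano, and Kuhara [2] proved it correct for monomials. Fukagawa and Akutsu [7] did so for functions that are correlated with each of their relevant variables.

The main result of Arpe and Reischuk [5, Theorems 5.1 and 5.2] has two parts. If $f$ is *Fourier-accessible*, then $\mathrm{poly}(2^d,\log n,\log(1/\delta))$ examples suffice for GREEDY to output exactly the relevant variables with probability at least $1-\delta$. Otherwise, for every sample size and every $\lambda\ge1$, GREEDY is claimed to miss a relevant variable or to output more than $\lambda d$ variables with probability at least $1-\lambda d^2/(n-\lambda d)$.

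The second part cannot be proved as printed, since Section 5.3 gives a counterexample. The correct dividing line is the existence of a *hidden set*, that is, a nonempty set of relevant variables that meets no set of the Fourier support in exactly one element. We prove the success statement for all functions without a hidden set, which include all Fourier-accessible functions. We prove the failure statement for all remaining functions. Our comparisons refer to the report [5]; we have not checked the formulations in Arpe's dissertation [4] or in later versions.

The proof is simpler in both directions.

- For success, [5] introduces parity attributes, expresses the greedy scores as signed sums of their edge counts, and estimates each count. It also invokes an Occam bound to exclude early termination. We count the pairs that remain *unseparated*. Their expected number has a closed form, which settles both selection and termination. The sample size drops from order $2^{6d}(d\log n+\log(1/\delta))$ to order $2^{4d}(d+\log(n/\delta))$.
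- For failure, [5] studies conditional distributions of scores round by round. We apply symmetry once, to an entire run, and never condition on earlier choices.

Several ideas come from earlier work. The observation that a relevant variable can be indistinguishable from the irrelevant ones is the basis of the negative argument in [5]. Having no hidden set is equivalent to the *merged-staircase property*, which Abbe, Boix-Adserà, and Misiakiewicz [1] introduced for neural networks as a relaxation of a chain condition. Hidden sets are also the analog of stopping sets in coding theory [6]. Tan, Klusowski, and Balasubramanian [10] showed that the merged-staircase property is necessary and nearly sufficient for greedy regression trees. Their coupling with a symmetric process is the closest precedent for our proof of failure. The residual variance that appears in Lemma 4.1 is the objective in the analysis of level-split trees by Syrgkanis and Zampetakis [9]. Apart from elementary Fourier analysis, the only result we use without proof is the bounded differences inequality.

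Sections 2 and 3 fix the notation and the algorithm. Section 4 proves one lemma for each direction. Section 5 contains the two theorems and the counterexample, and Section 6 adds some remarks.

## 2 Preliminaries

We identify the variable $x_i$ with its index $i\in[n]=\{1,\dots,n\}$ and write $x_R=(x_i)_{i\in R}$. Throughout, $f:\{0,1\}^n\to\{0,1\}$ is the target function, $D$ is the set of variables on which it depends, and $d=|D|$. The variables in $D$ are *relevant* and the others are *irrelevant*. A *sample* of size $m$ consists of examples $(x^k,y^k)$, $k\in[m]$, where the $x^k$ are independent and uniform in $\{0,1\}^n$ and $y^k=f(x^k)$.

**Fact 2.1 (Bounded Differences [8]).** Let $Z$ be a real function of $m$ independent random variables such that changing any one of them changes $Z$ by at most $1/m$. Then $\Pr[|Z-\mathbb E Z|\ge\epsilon]\le 2e^{-2\epsilon^2m}$ for all $\epsilon>0$.

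Let $x$ be uniform in $\{0,1\}^n$. The functions $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$, $I\subseteq[n]$, form an orthonormal basis. Thus every $g:\{0,1\}^n\to\mathbb R$ equals $\sum_I\hat g(I)\chi_I$, where $\hat g(I)=\mathbb E[g\chi_I]$, and Parseval's identity $\mathbb E[g^2]=\sum_I\hat g(I)^2$ holds. Averaging over the variables outside $R$ annihilates $\chi_I$ unless $I\subseteq R$, so

$$\mathbb E[g\mid x_R]=\sum_{I\subseteq R}\hat g(I)\chi_I. \tag{1}$$

The *Fourier support* of $f$ is $\operatorname{supp}(\hat f)=\{I:\hat f(I)\ne0\}$. The union of its members is $D$.

**Definition 2.1 (Fourier-accessible [5]).** The function $f$ is *Fourier-accessible* if every $i\in D$ lies in the last set of some chain $\emptyset=I_0\subset I_1\subset\dots\subset I_s$ that grows by one element at a time and has $I_1,\dots,I_s\in\operatorname{supp}(\hat f)$.

**Definition 2.2 (Hidden set).** A nonempty set $B\subseteq D$ is *hidden* if $|I\cap B|\ne1$ for all $I\in\operatorname{supp}(\hat f)$.

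*A Fourier-accessible function has no hidden set.* Indeed, given a nonempty $B\subseteq D$, take a chain for any element of $B$. The first set of the chain that meets $B$ does so in exactly one element.

## 3 The Set Cover Instance and the Greedy Algorithm

The elements to be covered are the pairs consisting of a positive and a negative example. A variable covers the pairs that differ in it. Hence a set $R\subseteq[n]$ leaves

$$U(R)=\bigl|\{(k,\ell): y^k=1,\ y^\ell=0,\ x^k_R=x^\ell_R\}\bigr|$$

pairs uncovered. Adding $i$ covers $U(R)-U(R\cup\{i\})$ new pairs, so the algorithm of [5] reads as follows.

```
GREEDY
1: R ← ∅
2: while U(R) > 0 do
3:    choose i ∈ [n] minimizing U(R ∪ {i}), breaking ties uniformly at random
4:    R ← R ∪ {i}
5: output R
```

Every pair is covered by some relevant variable. Hence $U(D)=0$, and every round adds a new variable.

**Definition 3.1 ($\lambda$-success [5]).** For $\lambda\ge1$, a run of GREEDY is *$\lambda$-successful* if its output contains $D$ and has at most $\lambda d$ elements. Otherwise it *$\lambda$-fails*.

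## 4 Two Short Lemmas

For independent uniform points $x,x'$, put

$$u(R)=\Pr[f(x)=1,\ f(x')=0,\ x_R=x'_R].$$

Then $\mathbb E\,U(R)=m(m-1)\,u(R)$. The first lemma expresses $u(R)$ through the Fourier weight that $R$ has not yet captured.

**Lemma 4.1.** *For all $R\subseteq[n]$,*

$$u(R)=2^{-|R|}\sum_{I\not\subseteq R}\hat f(I)^2 .$$

*Proof.* Let $g=\mathbb E[f\mid x_R]$. The event $x_R=x'_R$ has probability $2^{-|R|}$, and conditioning on the common value gives $u(R)=2^{-|R|}\,\mathbb E[g(1-g)]$. Since $\mathbb E g=\mathbb E f=\mathbb E[f^2]$, we have $\mathbb E[g(1-g)]=\mathbb E[f^2]-\mathbb E[g^2]$. Now apply (1) and Parseval's identity. □

The second lemma is a short form of a calculation in the proof of [5, Lemma 5.1]. It is related to the criterion of Xiao and Massey [11] for correlation immunity.

**Lemma 4.2.** *If $B$ is hidden and $i\in B$, then $x_i$ is independent of the pair $(x_{[n]\setminus B},f(x))$.*

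*Proof.* Let $R=[n]\setminus B$. For $I\subseteq R$, the coefficient of $f\chi_{\{i\}}$ at $I$ is $\hat f(I\cup\{i\})=0$. By (1), $\mathbb E[f\chi_{\{i\}}\mid x_R]=0$. So in every subcube obtained by fixing $x_R$, the points with $f=1$ split evenly between $x_i=0$ and $x_i=1$. The subcube itself splits evenly, and hence so do its points with $f=0$. □

## 5 Analysis of Greedy

### 5.1 Greedy Succeeds if there is no Hidden Set

**Theorem 5.1.** *Suppose that $f$ has no hidden set, as is the case if $f$ is Fourier-accessible. If $0<\delta<1$ and*

$$m\ge 2^{4d+5}\ln\frac{2^{d+1}n}{\delta},$$

*then* GREEDY *outputs exactly $D$ with probability at least $1-\delta$.*

*Proof.* For $d=0$ the output is always empty, so let $d\ge1$. Let $\mathcal T$ be the family of sets that contain at most one irrelevant variable. It has $2^d(n-d+1)\le2^dn$ members. For $T\in\mathcal T$, the event defining $u(T)$ depends on at most $2(d+1)$ fair bits. Hence $u(T)$ is an integer multiple of $\gamma=4^{-d-1}$.

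An example belongs to at most $m-1$ of the pairs counted by $U(T)$, so Fact 2.1 applies to $U(T)/(m(m-1))$. Except with probability at most $2^dn\cdot2e^{-\gamma^2m/2}\le\delta$, this ratio differs from $u(T)$ by less than $\gamma/2$ for every $T\in\mathcal T$. In that case,

$$u(T)<u(T')\ \Longrightarrow\ U(T)<U(T')\qquad\text{for all }T,T'\in\mathcal T. \tag{2}$$

Assume (2), and suppose that the current set is $R\subsetneq D$. Since $D\setminus R$ is not hidden, some $I\in\operatorname{supp}(\hat f)$ has $I\setminus R=\{i\}$ with $i\in D\setminus R$. Adding $i$ to $R$ removes the positive term $\hat f(I)^2$ from the sum in Lemma 4.1. Adding an irrelevant variable $j$ removes only zero terms. Therefore

$$u(R\cup\{i\})<\tfrac12u(R),\qquad\text{whereas}\qquad u(R\cup\{j\})=\tfrac12u(R).$$

By (2), $U(R\cup\{i\})$ is smaller than $U(R)$, and smaller than $U(R\cup\{j\})$ for every irrelevant $j$. So GREEDY does not stop, and it selects a variable of $D\setminus R$. After $d$ rounds it reaches $R=D$, where it stops. □

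### 5.2 Greedy Fails if there is a Hidden Set

**Theorem 5.2.** *Suppose that $f$ has a hidden set $B$, and let $\lambda\ge1$. For every sample size,* GREEDY *is $\lambda$-successful with probability at most $\lambda d\,|B|/(n-d+1)$. In particular, if $n>\lambda d$, it $\lambda$-fails with probability at least*

$$1-\frac{\lambda d^2}{n-\lambda d}.$$

*Proof.* Implement the tie-breaking by drawing an independent uniform ordering of $[n]$ for each round and selecting the first minimizer. For $i\in B$, let $\mathrm{GREEDY}_i$ use the same sample and orderings, but with the variables in $B\setminus\{i\}$ deleted. Let it ignore the stopping rule and run for exactly $\lfloor\lambda d\rfloor$ rounds, with repeated selections allowed. Call its final set $R_i$.

Fix $i\in B$, and let $K$ consist of $i$ and the $n-d$ irrelevant variables. The irrelevant variables are independent fair bits, jointly independent of $(x_{D\setminus B},f(x))$. By Lemma 4.2, this remains true when $x_i$ is added to them. So permuting $K$ preserves the distribution of the data that $\mathrm{GREEDY}_i$ reads. The selection rule treats all variables alike, so all members of $K$ are equally likely to lie in $R_i$. Since $|R_i|\le\lambda d$,

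$$\Pr[i\in R_i]\le\frac{\lambda d}{n-d+1}. \tag{3}$$

If GREEDY is $\lambda$-successful, it selects a member of $B$ within $\lfloor\lambda d\rfloor$ rounds. Let $i$ be the first such member. All choices up to and including $i$ are available to $\mathrm{GREEDY}_i$, and deleting other candidates does not change the first minimizer. So $\mathrm{GREEDY}_i$ makes the same choices, and $i\in R_i$. Thus $\lambda$-success implies one of the $|B|$ events bounded in (3), and the union bound finishes the proof. □

The condition $n>\lambda d$ is implicit in [5], where it is needed for the denominator to be positive.

### 5.3 Fourier-Accessibility is *not* Necessary

The characterization is now complete. It remains to show why its hypothesis has to differ from that of [5].

**Proposition 5.1.** *For $n\ge5$, the function*

$$h(x)=\begin{cases}\operatorname{maj}(x_1,x_2,x_3)&\text{if }x_4=0,\\ x_1\oplus x_2\oplus x_5&\text{if }x_4=1\end{cases}$$

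*is not Fourier-accessible and has no hidden set.*

*Proof.* With $z_i=(-1)^{x_i}$, we have

$$1-2h=\tfrac14(1+z_4)(z_1+z_2+z_3-z_1z_2z_3)+\tfrac12(1-z_4)\,z_1z_2z_5 .$$

Writing sets as strings of digits, the Fourier support is

$$\emptyset,\ 1,\ 2,\ 3,\ 123,\ 14,\ 24,\ 34,\ 1234,\ 125,\ 1245 .$$

In a chain for the relevant variable $5$, the first set containing $5$ would be $125$ or $1245$. Its predecessor would be $12$ or $124$, and neither is in the support. So $h$ is not Fourier-accessible.

Now let $B\subseteq[5]$ be nonempty and let $i=\min B$. One of the support sets $1,\,2,\,3,\,14,\,125$ has largest element $i$. That set meets $B$ exactly in $\{i\}$, so $B$ is not hidden. □

For $h$ with $n=105$ and $\lambda=1$, Theorem 5.2 of [5] asserts failure with probability at least $3/4$ at every sample size. By our Theorem 5.1, the failure probability tends to $0$ as $m\to\infty$. The alternative definition in [5], by paths in the Fourier support graph, does not help, because $125$ and $1245$ form a connected component of their own.

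The faulty step is in the proof of [5, Lemma 5.1(a)]. It infers $\hat f(I\cup\{i\})=0$ whenever $i$ is inaccessible and all members of $I$ are accessible. For $h$, this fails at $I=\{1,2\}$ and $i=5$. The inference says precisely that the inaccessible relevant variables form a hidden set. Our Theorem 5.2 therefore covers every function that is not Fourier-accessible and for which the inference is valid.

## 6 Concluding Remarks

### 6.1 Repairing the Definition

Define accessibility recursively: a variable is accessible if it lies in a support set whose other members have already been declared accessible. No member of a hidden set can be the first of that set to be declared accessible. Conversely, if some relevant variables are never declared accessible, they form a hidden set. So with this definition, both main theorems of [5] hold as worded there, by Theorems 5.1 and 5.2. The recursion reaches all of $D$ exactly when the support can be listed so that each set brings at most one new variable. This is the merged-staircase property of [1].

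### 6.2 Exact Recovery

For $\lambda=1$, the proof of Theorem 5.2 gives more. A successful run selects no irrelevant variable. If $i$ is its first selection from $B$, then $i$ is also the *first* member of $K$ selected by $\mathrm{GREEDY}_i$. For fixed $i$, symmetry bounds the probability of the latter event by $1/(n-d+1)$. Hence GREEDY outputs exactly $D$ with probability at most $|B|/(n-d+1)$. This tends to zero as soon as $n/d\to\infty$, whereas the bound in [5] requires $n/d^2\to\infty$.

## References

[1] Emmanuel Abbe, Enric Boix-Adserà, and Theodor Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. arXiv:2202.08658, 2022.

[2] Tatsuya Akutsu, Satoru Miyano, and Satoru Kuhara. A simple greedy algorithm for finding functional relations: Efficient implementation and average case analysis. *Theoret. Comput. Sci.*, 292(2):481–495, 2003.

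[3] Hussein Almuallim and Thomas G. Dietterich. Learning Boolean concepts in the presence of many irrelevant features. *Artificial Intelligence*, 69(1–2):279–305, 1994.

[4] Jan Arpe. *Learning Concepts with Few Unknown Relevant Attributes from Noisy Data*. Dissertation, Universität zu Lübeck, 2006.

[5] Jan Arpe and Rüdiger Reischuk. When does greedy learning of relevant features succeed? A Fourier-based characterization. *Electronic Colloquium on Computational Complexity*, Report TR06-065, 2006.

[6] Changyan Di, David Proietti, İ. Emre Telatar, Thomas J. Richardson, and Rüdiger L. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Trans. Inform. Theory*, 48(6):1570–1579, 2002.

[7] Daiji Fukagawa and Tatsuya Akutsu. Performance analysis of a greedy algorithm for inferring Boolean functions. *Inform. Process. Lett.*, 93(1):7–12, 2005.

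[8] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics, 1989*, volume 141 of *London Math. Soc. Lecture Note Ser.*, pages 148–188. Cambridge University Press, 1989.

[9] Vasilis Syrgkanis and Manolis Zampetakis. Estimation and inference with trees and forests in high dimensions. arXiv:2007.03210, 2020.

[10] Yan Shuo Tan, Jason M. Klusowski, and Krishnakumar Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

[11] Guo-Zhen Xiao and James L. Massey. A spectral characterization of correlation-immune combining functions. *IEEE Trans. Inform. Theory*, 34(3):569–571, 1988.
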